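# How Much Must an Imitator Remember? A Data-Rate Theorem for Compounding Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth Markovian imitators can suffer exponential compounding error even when the plant and the expert's closed loop are both exponentially stable. Action chunking avoids this by carrying information between time steps. We determine how much information must be carried. Suppose the demonstrations have $k$ degrees of freedom and an action error displaces the state by about $\lambda$ times its size. On a family of smooth, time-invariant, stable problems in high dimension, every policy with $b$ bits of memory compounds at rate at least $(1-o(1))\lambda 2^{-b/k}$ per step. The policy may be discontinuous, stochastic and time-varying. For smooth recurrent policies with $r$ real hidden coordinates, the rate is at least $\lambda\sqrt{1-r/k}-o(1)$. Both rates are attained up to constant factors, by constructions that apply to any stable nonlinear plant given a stable one-step model of the demonstrations. Thus $k\log_2\lambda+O(k)$ bits are necessary and sufficient, regardless of the target accuracy. When $\lambda\gtrsim k$, smooth policies need exactly $k$ hidden coordinates.

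## 1 Introduction

Imitation learning (IL) fits a policy to demonstrations and then runs it in closed loop, where each mistake changes the states that follow. Simchowitz, Pfrommer and Jadbabaie (2025), henceforth SPJ, showed that with continuous actions this feedback can magnify the supervised error exponentially in the horizon $H$. This happens even if the plant and the expert's closed loop are smooth and exponentially stable.

Their bound concerns *simple* policies: smooth, time-invariant Markovian maps, possibly with state-independent noise. They also showed that their example is defeated by non-smooth policies, by state-dependent noise, and by non-Markovian policies. Zhang et al. (2025) later proved a general guarantee for one non-Markovian design, action chunking.

The state is fully observed here and the expert is Markovian, so no memory is needed to represent the expert. Yet a chunked policy stores several future actions at full precision. This suggests a question.

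> *How much must an imitator carry from one time step to the next in order to follow a memoryless expert on a stable plant?*

### 1.1 Contributions

The answer depends on the dimension $k$ of the expert's behavior and on the gain $\lambda$ from action errors to the state.

**Contribution 1.** We prove a lower bound that restricts only the number of memory states.

**Informal Version of Theorem 1.** *There are smooth problems, stable in open and closed loop, on which every algorithm returning $b$-bit policies amplifies the supervised error by about $(\lambda 2^{-b/k})^H$, provided $k\gg H^2$.*

The case $b=0$ already covers single-step diffusion policies, and SPJ's action-switching, gambler's-ruin and concentric strategies. None of these has a general guarantee that is polynomial in horizon and dimension.

**Contribution 2.** For smooth recurrent policies, infinite precision cannot make up for missing hidden coordinates.

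**Informal Version of Theorems 2 and 3.** *On the same problems, smooth policies with $r$ real hidden coordinates amplify error by about $(\lambda\sqrt{1-r/k})^H$ when $k\gg H^2$. If $\lambda\gtrsim k$, then any $r<k$ forces exponential amplification, in every dimension and at every horizon.*

**Contribution 3.** We match both bounds on general nonlinear plants.

**Informal Version of Theorem 4.** *Any stable $k$-dimensional one-step model of the demonstrations can be executed without compounding using $k\log_2(\text{loop gain})+O(k)$ bits. The number of bits depends on neither the accuracy nor the horizon. With less memory, the rates above are attained up to constant factors.*

### 1.2 Proof Intuition

An action error of size $a$ displaces the next state by $\lambda a$. The demonstrations contain no errors, so they do not reveal the direction of this displacement. The displaced state is therefore compatible with any expert trajectory in a $k$-dimensional ball of radius $\lambda a$.

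To keep its error at $a$, the imitator must choose correctly among about $\lambda^k$ candidates. This takes $k\log_2\lambda$ bits. That many bits also suffice: the observation supplies the leading digits of the expert's state, and the imitator need only store the next few.

### 1.3 Related Work

SPJ's lower bounds for stable plants require a Markovian policy with a smooth mean and a condition on its noise. Their unrestricted bound requires an unstable plant. Zhang et al. (2025) prove that sufficiently long chunks, generated by a stable policy–model pair, prevent compounding on stable plants. Lazzati et al. (2026) exhibit an accurate Markovian policy that compounds, and give guarantees for delayed and chunked policies. These positive results use real-valued memory and do not ask how little would do.

Li et al. (2026) study the minimal memory needed to represent an expert under partial observability, which is zero in our setting. Cao and Xie (2026) quantize actions, whereas we quantize memory and leave actions continuous.

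The classical data-rate theorem (Tatikonda and Mitter, 2004; Nair and Evans, 2004) charges bits for the unstable eigenvalues of a known plant observed through a limited channel. Our plant is stable, unknown and observed exactly. Theorem 3 is in the spirit of the internal model principle (Francis and Wonham, 1976).

We borrow several techniques:

- The upper bounds combine a small-gain argument (Zames, 1966) with coding for a decoder that has side information (Wyner and Ziv, 1976). Davies et al. (2021) use a similar coloring scheme for distributed mean estimation.
- Lemma A.3 is standard in matrix-vector query lower bounds (Simchowitz et al., 2018; Braverman et al., 2020).
- The leading-coefficient argument for Theorem 3 is a relative of Herman's (1983) bound on Lyapunov exponents.
- Seeding the first error with a nonparametric regression problem follows SPJ.

### 1.4 Organization

Section 2 gives definitions and Section 3 states the results. Section 4 presents the construction and outlines the proofs. Section 5 discusses limitations. The appendices contain full proofs.

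## 2 Preliminaries

An instance consists of a plant $x_{t+1}=f(x_t,u_t)$ and a deterministic expert $\pi^\star$. The learner knows a class $\mathcal P$ of instances and the law $D$ of $x_1$. It receives $n$ independent expert trajectories of length $H$ and returns a policy $\hat\pi$, with no further interaction.

Let $(x_t,u_t)$ and $(x_t^\star,u_t^\star)$ be the imitator's and the expert's trajectories from the same $x_1\sim D$. For a deterministic Markovian policy, the supervised error is
$$R_{\rm expert}=\sum_{t\le H}\big(\mathbb E\|\hat\pi(x_t^\star)-u_t^\star\|^2\big)^{1/2}.$$
Given a 1-Lipschitz stage cost $\tilde c$ with values in $[0,1]$, we measure execution error by
$$\mathrm{Err}_H=\max_{t\le H}\|x_t-x_t^\star\|,\qquad R_{\rm cost}=\mathbb E\sum_{t\le H}\big[\tilde c(x_t,u_t)-\tilde c(x_t^\star,u_t^\star)\big].$$
An algorithm **has error at least $W$** on $\mathcal P$ if some instance satisfies both $\Pr[\mathrm{Err}_H\ge W]\ge1/2$ and $\mathbb E R_{\rm cost}\ge W/4$. The randomness includes the training sample.

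**Notation.** Norms are Euclidean or operator norms. A map is $M$-smooth if it is $C^2$ with second derivative bounded by $M$. We write $\mathcal B(R)$ for the centered ball of radius $R$ in $\mathbb R^k$ and $|\mathcal B(R)|$ for its volume. The letters $c,C$ denote positive universal constants.

### 2.1 Stability and Gain

**Definition 2.1.** A plant is *$(C_0,\rho)$-exponentially incrementally input-to-state stable* (E-IISS), with $\rho<1$, if any two trajectories satisfy
$$\|x_{t+1}-x'_{t+1}\|\le C_0\rho^t\|x_1-x_1'\|+\sum_{j\le t}C_0\rho^{t-j}\|u_j-u_j'\|.$$
The closed loop is E-IISS if $(x,u)\mapsto f(x,\pi^\star(x)+u)$ is. A plant has *input gain* $G$ if there are $\gamma_j\ge0$ with $\sum_j\gamma_j\le G$ such that, whenever $x_1=x_1'$,
$$\|x_{t+1}-x'_{t+1}\|\le\sum_{j\le t}\gamma_{t-j}\|u_j-u_j'\|.$$

E-IISS is SPJ's stability assumption. It implies input gain $C_0/(1-\rho)$.

### 2.2 Policies with Memory

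**Definition 2.2.** A policy with memory draws a seed $\omega$ independently of $x_1$, starts from a fixed $h_1$, and runs
$$(u_t,h_{t+1})=\Psi_t(x_t,h_t;\omega).$$

- It is a **$b$-bit policy** if $h_t$ ranges over a set of at most $2^b$ elements. The maps $\Psi_t$ need only be measurable.
- It is an **$(L,M)$-smooth $r$-register policy** if $h_t\in\mathbb R^r$ and every $\Psi_t(\cdot,\cdot;\omega)$ is $L$-Lipschitz and $M$-smooth. We take $L,M\ge1$.

We write $\Psi^u_t$ for the action component. The clock, the seed and the trained parameters are free, and the parameters may include the whole training set. Only information about the current episode is charged.

SPJ's simple policies are smooth 0-register policies. Some regularity is needed when counting registers, since one unrestricted real number can hold arbitrarily many bits.

## 3 Main Results

All lower bounds use one family $(\mathcal P_{k,\lambda},D)$ and one stage cost, given in Construction 4.1. Here $k\ge1$ and $\lambda\ge1$, states lie in $\mathbb R^{2k+1}$, and actions lie in $\mathbb R^k$. The family does not depend on $n$ or $H$. Set $\epsilon_n=n^{-2}$.

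**Proposition 3.1.** *The family $\mathcal P_{k,\lambda}$ has the following properties.*

*(a) Its experts and plants are time-invariant, $O(\lambda^2)$-Lipschitz and $O(\lambda^2)$-smooth, and demonstrations are $O(1)$-bounded. The open and closed loops are $(O(\lambda^2),1/2)$-E-IISS. The plants have input gain $\sqrt2\lambda$.*

*(b) For $n\ge2$, an algorithm that returns one of the family's experts achieves $\mathbb ER_{\rm expert}\le C\lambda\epsilon_n$ on every instance and for every $H$.*

For constant $\lambda$, these are the regularity and stability conditions of SPJ's Theorem 1.

### 3.1 Policies with Few Bits Compound

Define
$$\ell=3H^2\log_2(4\lambda)+3H\log_2k .$$
This term accounts for information that a policy might pass to its future self through the plant.

**Theorem 1.** *Let $3\le H\le k$ and $n^2\ge k(2\lambda)^H$. Every algorithm returning $b$-bit policies has error at least $c\,\epsilon_n\,g^{H-2}$ on $\mathcal P_{k,\lambda}$, where*
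$$g=\max\big\{1,\ \lambda\,2^{-(b+\ell)/k}\big\}.$$

For example, take $\lambda=8$ and $k=30H^2$, so that $\ell\le k$. All regularity and stability constants are then universal, and every algorithm returning $k$-bit policies has error at least $c\,2^H\epsilon_n$. Some condition on $n$ of this kind is unavoidable, because the cost is bounded.

**Remark 3.2 (Longer horizons).** Suppose the matrices in the construction may vary with time and be rescaled by factors in $[1/2,1]$. Then Theorem 1, and Theorem 2 below, hold for all $H,k\ge3$ with $\ell=\log_2(10^4kH^2\ln(4\lambda))$. This permits horizons exponential in $k$. See Appendix B.5.

### 3.2 Smooth Policies with Few Registers Compound

**Theorem 2.** *Let $3\le H\le k$, $r<k$ and $n^2\ge Mk(4L\lambda)^{2H}$. Every algorithm returning $(L,M)$-smooth $r$-register policies has error at least $c\,\epsilon_n\,g^{H-2}$ on $\mathcal P_{k,\lambda}$, where*
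$$g=\max\Big\{1,\ \lambda\big(\sqrt{1-r/k}-\sqrt{\ell/k}\big)\Big\}.$$

The rate does not depend on $L$ or $M$. At larger gain, a single missing register forces compounding, with no relation required between dimension and horizon.

**Theorem 3.** *Let $k\ge1$, $r<k$, $H\ge3$ and $n\ge n_0(k,\lambda,H,L,M)$. Every algorithm returning $(L,M)$-smooth $r$-register policies has error at least*
$$c\,k^{-1/2}\,(c\lambda/k)^{H-2}\,\epsilon_n$$
*on $\mathcal P_{k,\lambda}$.*

### 3.3 Matching Policies for Any Stable Plant

**Definition 3.3.** A *$k$-dimensional model* has three parts:

- a 1-Lipschitz encoder $\psi$ from states to $\mathbb R^k$;
- a transition $F:\mathbb R^k\to\mathbb R^k$ such that $(\zeta,\delta)\mapsto F(\zeta)+\delta$ has input gain $\hat G$;
- an $L_\kappa$-Lipschitz readout $\kappa$ from $\mathbb R^k$ to actions.

Its *residuals* on an expert trajectory are the vectors
$$\big(\kappa(\psi(x_t^\star))-u_t^\star\big)/L_\kappa\quad(t\le H),\qquad F(\psi(x_t^\star))-\psi(x_{t+1}^\star)\quad(t<H).$$
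On a plant with input gain $G$, its *loop gain* is $\Gamma=(1+L_\kappa G)\hat G$.

Residuals are one-step supervised errors on expert data. The model may be wrong everywhere else.

Any pair $(\hat\pi,\hat f)$ with a Lipschitz policy and a $(C_0,\rho)$-E-IISS closed loop gives a model. Take $\psi$ to be the identity, $\kappa=\hat\pi$ and $F(x)=\hat f(x,\hat\pi(x))$. Telescoping over the perturbations gives $\hat G\le C_0/(1-\rho)$.

**Theorem 4.** *Fix a $k$-dimensional model, a bound $G$ on the input gain, and $\varepsilon>0$.*

*(a) For every integer $b\ge0$, let $g=\max\{1,20\,\Gamma\,2^{-b/k}\}$. There is a deterministic $b$-bit policy such that, on every plant with input gain $G$ and every expert trajectory whose residuals have norm at most $\varepsilon$,*
$$\|x_t-x_t^\star\|\le4\Gamma\varepsilon\,g^{t-2},\qquad\|u_t-u_t^\star\|\le4L_\kappa\hat G\varepsilon\,g^{t-1}\qquad(t\le H).\tag{3.1}$$
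*If $b\ge k\log_2(20\Gamma)$, then $g=1$ and the policy is time-invariant.*

*(b) For every $r\le k$, let $g=\max\{1,2\Gamma\sqrt{1-r/k}\}$. There is a randomized policy with $r$ registers such that (3.1) holds in root mean square whenever each residual has root mean square at most $\varepsilon$. The policy is smooth if the model is.*

Storing the model's state to accuracy $\varepsilon$ would take about $k\log_2(1/\varepsilon)$ bits. Part (a) replaces $1/\varepsilon$ by the loop gain.

On $\mathcal P_{k,\lambda}$, the demonstrations yield a smooth $k$-dimensional model with $\Gamma\le6\lambda$. Its residuals are $O(\epsilon_n)$, both in root mean square and with probability $0.99$ (Appendix B.1). Combining the theorems gives the thresholds.

**Corollary 3.4.** *Fix $\gamma>0$. On $\mathcal P_{k,\lambda}$, for all sufficiently large $n$:*

| Memory | Every algorithm has error $e^{\Omega(H)}\epsilon_n$ if | Some algorithm has per-step error $O(\lambda)\epsilon_n$ if |
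|---|---|---|
| $b$ bits | $b\le k\log_2\lambda-\gamma k$ | $b\ge k\log_2\lambda+7k$ |
| $r$ registers | $k-r\ge(1+\gamma)k/\lambda^2$ | $k-r\le k/(144\lambda^2)$ |
| $r$ registers, $\lambda\ge Ck$ | $r<k$ | $r\ge k$ |

*The first two lower bounds assume $k\ge C(\gamma,\lambda)H^2$. The third holds for each fixed $k$ as $H$ grows. The upper bounds hold at every horizon: with probability $0.99$ for bits, and in root mean square for registers.*

## 4 Proof Overview

**Construction 4.1.** Let $\Phi$ be the set of $C^2$ maps $\mathbb R\to\mathbb R^k$ whose values and first two derivatives have norm at most 1. An instance is specified by:

- a $k\times k$ matrix $O$ with $\|O\|\le1$, and an orthogonal matrix $Q$;
- functions $\phi,\chi\in\Phi$, with $\chi=0$ on $[1,2]$.

For a state $x=(\xi,s,y)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, define
$$v=Q^{-1}(y-\chi(\xi)),\qquad z=s-\phi(\xi)-\lambda Ov .$$
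In the coordinates $(\xi,z,v)$, the expert and plant are
$$\pi^\star=z,\qquad(\xi,z,v)\mapsto(\xi/2,\ z/2,\ u-z).$$
Under $D$, the *context* $\xi$ is uniform on $[1,2]$, $s$ is independent and uniform on $\mathcal B(1)$, and $y=0$. The stage cost is $\min\{1,\|y\|\}$.

The correct action $z_t=2^{1-t}(s_1-\phi(\xi_1))$ is unaffected by the imitator. Writing $w_t=u_t-z_t$ for its action error, it observes
$$s_{t+1}=z_{t+1}+\lambda Ow_t+\phi(\xi_{t+1}),\qquad y_{t+1}=Qw_t+\chi(\xi_{t+1}).\tag{4.1}$$
The expert knows $O$ and $Q$, so it can use $y$ to remove the displacement from $s$. Demonstrations have $w_t=0$ and reveal nothing about either matrix.

**Menus.** At a given observation, a $b$-bit policy has at most $2^b$ possible actions. A smooth $r$-register policy has, to first order, an $r$-dimensional affine space of them. If the displacement were uniform in a ball, a volume comparison would show that no action on this menu is close to $z_{t+1}$.

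**Signaling through the plant.** The displacement is not fresh noise, because the same $O$ and $Q$ act at every step. A discontinuous policy could also encode information in the digits of the next state, as in Witsenhausen's (1968) counterexample. This is the main obstacle.

We show that the policy influences its observation at time $t+1$ only through $t$ coefficients, taken in a pair of random frames independent of $z_1$. Unlearned details of $\phi$ and $\chi$ blur these coefficients. A union bound over their distinguishable values then costs only $\ell$ bits.

**Fixed dimension.** For Theorem 3, a policy with $r<k$ forgets some direction at every step. To be accurate it must read that direction from the current observation. Its linearized rollout is a polynomial in an unknown scalar gain, and the leading coefficient is a product of these forced sensitivities.

## 5 Discussion

For a policy with limited memory, stability of the plant does not settle whether errors compound. The deciding quantity is the loop gain multiplied by the relative error that memory leaves uncorrected, which is $2^{-b/k}$ or $\sqrt{1-r/k}$. Each additional bit per dimension doubles the gain an imitator can tolerate.

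The results have four limitations:

1. On time-invariant plants, Theorems 1 and 2 need $k\gtrsim H^2$.
2. The bit threshold is determined only to within about $7k$.
3. Unlike SPJ's example, our plants are underactuated and their input matrix is unknown.
4. Theorem 4 needs a stable model that predicts the next encoded state as well as the action. Fitting such a model may be computationally hard in general.

# Appendix

## A Technical Tools

**Lemma A.1 (Tubes).** *Let $0\le r<k$, $\alpha=1-r/k$ and $0<\theta<\sqrt\alpha$. The points within distance $\theta$ of an affine subspace of dimension at most $r$ occupy at most a fraction $\exp(-k(\sqrt\alpha-\theta)^2)$ of $\mathcal B(1)$.*

*Proof.* For $r=0$ the fraction is at most $\theta^k\le e^{-k(1-\theta)^2}$. Otherwise, enlarge the subspace to dimension $r$. The volume of a slice of the ball parallel to it decreases with the slice's distance from the origin. So we may assume the subspace passes through the origin.

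Write $x=(x_\parallel,x_\perp)$, and set $\mu_1=\alpha/\theta^2$ and $\mu_2=(1-\alpha)/(1-\theta^2)$. Then $\mu_2\le\mu_1$. If $\|x\|\le1$ and $\|x_\perp\|\le\theta$, we have
$$\mu_1\|x_\perp\|^2+\mu_2\|x_\parallel\|^2\le(\mu_1-\mu_2)\theta^2+\mu_2=1 .$$
This ellipsoid has relative volume $\mu_1^{-\alpha k/2}\mu_2^{-(1-\alpha)k/2}$. Put $\eta=\theta/\sqrt\alpha$ and use $\ln(1/\mu_2)\le1/\mu_2-1$. The logarithm of the relative volume is at most
$$-\tfrac{\alpha k}2(\eta^2-1-2\ln\eta)\le-\alpha k(1-\eta)^2.$$
The last step holds because the bracket and its derivative vanish at $1$, and its second derivative is at least 4 on $(0,1]$. ∎

**Lemma A.2 (Blurred spheres).** *Let $k\ge2$. Add a uniform point on the sphere of radius $R$ to an independent uniform point of $\mathcal B(\tau)$. The sum has density at most $(R/\tau)/|\mathcal B(R)|$.*

*Proof.* The density at $x$ is the fraction of the sphere lying in $x+\mathcal B(\tau)$, divided by $|\mathcal B(\tau)|$. That part of the sphere lies on the boundary of the convex set $\mathcal B(R)\cap(x+\mathcal B(\tau))$. Surface area is monotone under inclusion of convex sets, so the fraction is at most $(\tau/R)^{k-1}$. ∎

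**Lemma A.3 (Adaptive frames).** *Let $O,Q$ be independent Haar orthogonal matrices. Let $e_1,\dots,e_t$ be orthonormal, with each $e_j$ a measurable function of $(Oe_i,Qe_i)_{i<j}$. Then $[Oe_1\cdots Oe_t]$ and $[Qe_1\cdots Qe_t]$ are independent, uniformly distributed orthonormal frames.*

*Proof.* We use induction on $j$. Given the first $j-1$ pairs of images, $O$ and $Q$ are independent and uniform among the orthogonal matrices with those images, and $e_j$ is fixed. Hence $Oe_j$ and $Qe_j$ are independent, and each is uniform on the unit sphere orthogonal to its predecessors. Conditioning on them restores the hypothesis for $j+1$. ∎

## B Proofs of the Lower Bounds

### B.1 Regularity and Learnability (Proposition 3.1)

In the coordinates $(\xi,z,v)$ the plant is linear. Differences between two trajectories satisfy
$$\delta\xi_{t+1}=2^{-t}\delta\xi_1,\qquad\delta z_{t+1}=2^{-t}\delta z_1,\qquad\delta v_{t+1}=\delta u_t-\delta z_t .$$
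In closed loop the last equation becomes $\delta v_{t+1}=\delta u_t$. The change of coordinates and its inverse are $O(\lambda)$-Lipschitz, which gives the Lipschitz and stability bounds.

The only nonlinear terms in $f$ and $\pi^\star$ are $\phi$ and $\chi$, multiplied by matrices of norm $O(\lambda^2)$. This gives smoothness. Boundedness and the input gain follow from (4.1). This proves (a).

A demonstration reveals $\phi(\xi_t)=s_t-u_t$ and $\chi(\xi_t)=y_t$. Choose any admissible $\hat\phi,\hat\chi$ that agree with these values. Let $\Delta$ be the distance from the test context $\xi_1$ to the second-nearest training context. Splitting the sample in half gives $\Pr[\Delta>a]\le2e^{-na/3}$. Hence $\mathbb E\Delta^4=O(n^{-4})$, and $\Delta\le16/n$ with probability at least $0.99$.

The function $\hat\phi-\phi$ has second derivative at most 2, and it vanishes at two points within $2^{1-t}\Delta$ of $\xi_t$. The same is true of $\hat\chi-\chi$. The remainder formula for linear interpolation gives
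$$\|(\hat\phi-\phi)(\xi_t)\|,\ \|(\hat\chi-\chi)(\xi_t)\|\le4^{1-t}\Delta^2 .$$
The expert with parameters $(I,I,\hat\phi,\hat\chi)$ therefore errs by at most $(1+\lambda)4^{1-t}\Delta^2$ at time $t$. Summing over $t$ and applying Jensen's inequality proves (b). ∎

The model used in Corollary 3.4 is
$$\psi(x)=(s-\hat\phi(\xi))/\sqrt2,\qquad F(\zeta)=\zeta/2,\qquad\kappa(\zeta)=\sqrt2\,\zeta.$$
Its residuals are at most $\Delta^2$, and $\Gamma\le2(1+2\lambda)\le6\lambda$.

### B.2 Reduction to a Fixed Policy

Fix a $C^2$ function $\varrho:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to 1 on $[0.05,0.95]$. Choose $c_0\in(0,1]$ with $c_0|\varrho'|,c_0|\varrho''|\le1$. Set
$$J=10n,\qquad\sigma=\frac{c_0}{8J^2},\qquad\tau=\frac{\sigma}{4^Hk}.$$
Split $[1,2]$ into $J$ equal cells. For $1\le t\le H$ and $0\le i<J$, let
$$\varrho_{t,i}(\xi)=\varrho\big(J(2^{t-1}\xi-1)-i\big).$$
These functions have disjoint supports. A trajectory that starts in cell $i$ can meet only $\varrho_{t,i}$ at time $t$.

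Draw $O,Q$ from Haar measure, and let
$$\phi=\sum_{t\ge1,\,i}\nu_{t,i}\varrho_{t,i},\qquad\chi=\sum_{t\ge2,\,i}\nu'_{t,i}\varrho_{t,i}.$$
The coefficients $\nu_{1,i}$ are uniform on $\mathcal B(8\sigma)$ and all others are uniform on $\mathcal B(\tau)$. All draws are independent. The choices of $\sigma$ and $\tau$ ensure $\phi,\chi\in\Phi$.

With probability at least $0.9^2$, the test context lies in a cell $i$ that contains no training context, at a point where $\varrho_{1,i}=1$. On this event, condition on all contexts, the training initial states, the coefficients of the other cells, the algorithm's randomness and the policy's seed.

The sample does not involve $O$, $Q$ or the coefficients $\nu_t,\nu_t'$ of cell $i$. The policy is therefore now a fixed deterministic one, while $s_1,O,Q,\nu_t,\nu'_t$ remain independent with their original laws. The rollout is
$$z_t=2^{1-t}(s_1-\nu_1),\qquad s_{t+1}=z_{t+1}+\lambda Ow_t+\nu_{t+1},\qquad y_{t+1}=Qw_t+\nu'_{t+1}.\tag{B.1}$$
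Since $w_1=u_1-s_1+\nu_1$ and $u_1$ depends only on $s_1$,
$$\Pr[\|w_1\|<\sigma]\le8^{-k}\le1/8.\tag{B.2}$$

It suffices to prove, for every fixed policy in the class and some $W\in[\sigma,1]$, that
$$\Pr\Big[\max_{t<H}\|w_t\|\ge W\Big]\ge3/4.\tag{B.3}$$
Indeed, $0.81\cdot0.75>1/2$, so some instance in the support of the prior has $\max_{t<H}\|w_t\|\ge W$ with probability at least $1/2$. On that event $\mathrm{Err}_H\ge W$, because $\|y_{t+1}-y^\star_{t+1}\|=\|w_t\|$. Since $\|\chi\|\le\tau$ everywhere, we also get
$$\mathbb ER_{\rm cost}\ge(W-\tau)/2-H\tau\ge W/4.$$

### B.3 The Plant Carries Little Information

**Lemma B.1.** *Fix any deterministic policy, and let $t<H\le k$ and $A\ge\sigma$. Put $A'=A(1+2/k)$ and $E_A=\{A\le\|w_t\|<A(1+1/k)\}$. Let $U,U'$ be uniform on $\mathcal B(A')$, independent of each other and of $z_1$. For every measurable set $S$,*
$$\Pr\big[E_A,\ (z_1,\,s_{t+1}-z_{t+1},\,y_{t+1})\in S\big]\le e^6\Big(\frac{5\lambda kA}\tau\Big)^{t+2}\Pr\big[(z_1,\lambda U,U')\in S\big].$$

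*Proof.* Apply Gram–Schmidt to $w_1,\dots,w_t$ to obtain $e_1,\dots,e_t$. If $w_j$ lies in the span of the earlier $e_i$, choose a new orthogonal unit vector by a fixed measurable rule. Write $w_t=\sum_ja_je_j$, and set
$$\Xi=[Oe_1\cdots Oe_t],\qquad\Xi'=[Qe_1\cdots Qe_t].$$
Then $Ow_t=\Xi a$, $Qw_t=\Xi'a$ and $\|a\|=\|w_t\|$.

Given $s_1$ and all the $\nu_j,\nu_j'$, equation (B.1) shows that $e_j$ is a function of $(Oe_i,Qe_i)_{i<j}$. By Lemma A.3, $\Xi$ and $\Xi'$ are conditionally independent uniform frames. This law does not depend on the conditioning. Hence $z_1,\Xi,\Xi'$ are mutually independent.

The vector $a$ may depend on all three, so we discretize it. Let $\mathcal N$ be a maximal $\tau/(\lambda k)$-separated subset of the shell $\{A\le\|a\|\le A(1+1/k)\}$ in $\mathbb R^t$. Comparing volumes gives $|\mathcal N|\le(5\lambda kA/\tau)^t$. On $E_A$, let $\bar a\in\mathcal N$ be nearest to $a$.

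Condition on everything except $\nu_{t+1},\nu'_{t+1}$. The pair $(s_{t+1}-z_{t+1},y_{t+1})$ is then uniform on a product of two balls of radius $\tau$. Their centers lie within $\tau/k$ of $\lambda\Xi\bar a$ and $\Xi'\bar a$. Since $(1+1/k)^k\le e$, the law of the pair is at most $e^2$ times that of
$$(\lambda\Xi\bar a+\tilde\nu,\ \Xi'\bar a+\tilde\nu'),$$
where $\tilde\nu,\tilde\nu'$ are fresh and uniform on $\mathcal B(\tau(1+1/k))$. Summing over the possible values of $\bar a$, the probability in the lemma is at most
$$e^2\sum_{\bar a\in\mathcal N}\Pr\big[(z_1,\ \lambda\Xi\bar a+\tilde\nu,\ \Xi'\bar a+\tilde\nu')\in S\big].$$

In each term $\bar a$ is deterministic. The three components are therefore independent, and $\Xi\bar a,\Xi'\bar a$ are uniform on the sphere of radius $\|\bar a\|\ge A$.

The third component is supported in $\mathcal B(A')$, because $\tau(1+1/k)\le A/k$. By Lemma A.2 its density is at most
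$$\frac{A/\tau}{|\mathcal B(A)|}\le\frac{e^2A/\tau}{|\mathcal B(A')|}.$$
Likewise, the law of the second component is at most $e^2\lambda A/\tau$ times that of $\lambda U$. Multiplying these factors proves the lemma. ∎

### B.4 Proof of Theorems 1 and 2

Let $\theta=2^{-(b+\ell)/k}$ for Theorem 1, and $\theta=\sqrt{1-r/k}-\sqrt{\ell/k}$ for Theorem 2. If $\lambda\theta\le1$, then (B.2) gives (B.3) with $W=\sigma$.

So assume $g=\lambda\theta>1$, and put $W=\sigma g^{H-2}$. Then $W\le\sigma\lambda^{H-2}\le1$. For $1\le t\le H-2$, define
$$B_t=\Big\{\|w_t\|\ge\sigma,\quad\max_{j\le t}\|w_j\|<W,\quad\|w_{t+1}\|<g\|w_t\|\Big\}.$$
If $\|w_1\|\ge\sigma$ and no $B_t$ occurs, the error grows by a factor of at least $g$ per step until it reaches $W$. This happens by time $H-1$. In view of (B.2), it remains to show $\sum_t\Pr[B_t]\le1/8$.

**Step 1: the menu.** We construct a set $\mathcal M(s,y)$, depending only on the current observation, such that on $B_t$
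$$\operatorname{dist}\big(u_{t+1},\mathcal M(s_{t+1},y_{t+1})\big)\le\sigma/k.\tag{B.4}$$

For a $b$-bit policy, take the at most $2^b$ points $\Psi^u_{t+1}((\xi_{t+1},s,y),h)$, as $h$ ranges over the memory states.

For a register policy, reconstruct an approximate past from the present:
$$\tilde x_j=(\xi_j,\ 2^{t+1-j}s_{t+1},\ 0),\qquad j\le t.$$
Let $\tilde h$ be the hidden state obtained by feeding $\tilde x_1,\dots,\tilde x_t$ to the policy. It depends only on $s_{t+1}$.

On $B_t$ we have $\|s_j-z_j\|+\|y_j\|\le8\lambda W$ for all $j\le t+1$. Therefore
$$\|\tilde x_j-x_j\|\le(2^t+1)\,8\lambda W\le8\sigma(2\lambda)^H .$$
Since each update is $L$-Lipschitz, $\|\tilde h-h_{t+1}\|\le8\sigma(4L\lambda)^H$. Take $\mathcal M$ to be the affine space
$$\Psi^u_{t+1}(x_{t+1},\tilde h)+\operatorname{range}\,\partial_h\Psi^u_{t+1}(x_{t+1},\tilde h),$$
which has dimension at most $r$. By Taylor's theorem, $u_{t+1}$ lies within $32M\sigma^2(4L\lambda)^{2H}$ of it. This is at most $\sigma/k$, by $32\sigma\le n^{-2}$ and the assumption on $n$.

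In both cases the menu has the following property. *In any ball of any radius $R$, the points within $\theta R$ of the menu occupy at most a fraction $2^{-\ell}$.* For bits, the fraction is at most $2^b\theta^k=2^{-\ell}$. For registers, Lemma A.1 bounds it by $e^{-\ell}$.

**Step 2: a uniform displacement defeats the menu.** Fix $A\in[\sigma,W)$, and take $A',U,U'$ as in Lemma B.1. Put $\tilde s=z_{t+1}+\lambda U$. The density of $z_{t+1}$ is at most $1/|\mathcal B(2^{-t})|$. So the joint density of $(z_{t+1},\tilde s)$ is at most
$$\frac{\mathbf 1\{\|z-\tilde s\|\le\lambda A'\}}{|\mathcal B(2^{-t})|\,|\mathcal B(\lambda A')|}.$$
Both theorems' assumptions imply $n^2\ge k(2\lambda)^H$, which gives
$$\|\tilde s\|\le2^{-t}(1+8\sigma)+\lambda A'\le2^{-t}(1+1/k).$$
Condition on $U'$. Integrate first over $z$, using Step 1, and then over $\tilde s$. This yields
$$\Pr\big[\operatorname{dist}(z_{t+1},\mathcal M(\tilde s,U'))\le\theta\lambda A'\big]\le(1+1/k)^k\,2^{-\ell}\le e\,2^{-\ell}.\tag{B.5}$$

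**Step 3: transfer to the true rollout.** On $B_t\cap E_A$, inequality (B.4) gives
$$\operatorname{dist}\big(z_{t+1},\mathcal M(s_{t+1},y_{t+1})\big)\le gA(1+1/k)+\sigma/k\le\theta\lambda A'.$$
The left side is a function of $(z_1,s_{t+1}-z_{t+1},y_{t+1})$, so Lemma B.1 applies. We have $t+2\le H$ and $5\lambda kA/\tau\le k^2(4\lambda)^{2H}$. Together with (B.5),
$$\Pr[B_t\cap E_A]\le e^7k^{2H}(4\lambda)^{2H^2}2^{-\ell}.$$
The intervals $[A,A(1+1/k))$ with $A=\sigma(1+1/k)^i<W$ cover $[\sigma,W)$, and there are at most $k\lambda^H$ of them. Since $2^\ell=k^{3H}(4\lambda)^{3H^2}$ and $H\ge3$,
$$\sum_t\Pr[B_t]\le e^7H\,4^{-H^2}\le1/8 .$$
This proves (B.3). Both theorems follow, as $\sigma$ is a constant multiple of $\epsilon_n$. ∎

### B.5 Proof of Remark 3.2

Let the coordinates at time $t$ use matrices $O_t,Q_t$. Draw each independently as a Haar matrix times a positive scalar whose $k$-th power is uniform on $[1/2,1]$. Proposition 3.1 is unchanged apart from constants and time invariance.

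Given the past, $O_{t+1}w_t$ and $Q_{t+1}w_t$ are independent. Each is uniform on a shell that holds half the volume of $\mathcal B(\|w_t\|)$. Adding independent noise does not increase the maximum of a density. So Lemma B.1 holds with the factor $4e^4$, and without the condition $H\le k$.

The number of intervals in Step 3 is also at most $2kH\ln(4\lambda)$. Hence
$$\sum_t\Pr[B_t]\le8e^5kH^2\ln(4\lambda)\,2^{-\ell}\le1/8$$
for the stated $\ell$. Finally, $\|Q_{t+1}w_t\|\ge\|w_t\|/2$, which costs a constant factor. ∎

### B.6 Proof of Theorem 3

Modify the prior of Appendix B.2 as follows. Keep the coefficients $\nu_{1,i}$ and set all others to zero. Take $Q=I$ and $O=\beta pq^\top$, where $\beta$ is uniform on $[-1,1]$ and $p,q$ are uniform unit vectors, all independent.

The expert now has zero cost, so it suffices to prove (B.3) for some $W\le1$ of the claimed size. In this proof, $O(\cdot)$ hides constants depending only on $(k,\lambda,H,L,M)$. Put $T=H-1$.

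Feed the reference states $\bar x_t=(\xi_t,2^{1-t}s_1,0)$ to the policy, obtaining hidden states $\bar h_t$ and actions $\bar u_t$. Define
$$\bar w_t=\bar u_t-2^{1-t}s_1,\qquad D_t=\partial_s\Psi^u_t(\bar x_t,\bar h_t).$$
These are functions of $s_1$ alone, and $\bar w_t$ has second derivative $O(1)$.

Let $E=\{\max_{t\le T}\|w_t\|<\sigma\lambda^H\}$. Outside $E$, the error already exceeds the claimed bound. On $E$, the quantities $x_t-\bar x_t$, $h_t-\bar h_t$ and $\bar w_t$ are all $O(\sigma)$ for $t\le T$.

**Step 1: the policy must use its observation.** We claim that
$$\Pr[E,\ \|D_t\|<1/2]=O(\sigma)\qquad(2\le t\le T).$$
Since $r<k$, at each $s_1$ there is a unit direction $a$ in which the derivative of $\bar h_t$ vanishes. The derivative of $\bar w_t$ in that direction is $2^{1-t}(D_t-I)a$. If $\|D_t\|<1/2$, some entry of the Jacobian of $\bar w_t$ therefore has magnitude at least $\eta=2^{-H}/k$.

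Consider a scalar function $\varphi$ on $[-1,1]$ with $|\varphi''|\le K$. Cut $[-1,1]$ into intervals of length at most $\eta/(2K)$. On any interval that meets $\{|\varphi'|\ge\eta\}$, the function is monotone with slope at least $\eta/2$ in magnitude. Thus the set $\{|\varphi|\le\varepsilon,\ |\varphi'|\ge\eta\}$ has measure at most $(1+4K/\eta)\,4\varepsilon/\eta$.

Apply this with $\varepsilon=O(\sigma)$ to each component of $\bar w_t$, along lines parallel to each axis. Fubini's theorem proves the claim.

**Step 2: linearization.** Replace each $\Psi_t$ by its first-order expansion at $(\bar x_t,\bar h_t)$, and run this affine policy on the same plant. Call its errors $w_t'$. Then $w_1'=w_1$. On $E$, the true rollout obeys the same affine recursion up to remainders of size $O(\sigma^2)$. Hence $\|w_T-w'_T\|=O(\sigma^2)$ on $E$.

By induction, $w'_t$ and the hidden state passed to time $t+1$ are polynomials in $\beta$ of degree at most $t-1$. The only term that raises the degree is $\lambda\beta pq^\top w'_t$ in $s_{t+1}$, which enters $w'_{t+1}$ through $D_{t+1}$. So the coefficient of $\beta^{T-1}$ in $q^\top w'_T$ is
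$$\lambda^{T-1}(q^\top w_1)\prod_{t=2}^Tq^\top D_tp .$$

**Step 3: the polynomial is rarely small.** Condition on values of $s_1,\nu_1$ for which $\|w_1\|\ge\sigma$ and $\|D_t\|\ge1/2$ for $2\le t\le T$. The coefficient above is then almost surely nonzero, and
$$|q^\top w_T'|=\lambda^{T-1}|q^\top w_1|\prod_{t=2}^T|q^\top D_tp|\prod_{i=1}^{T-1}|\beta-\beta_i|.$$
Here the complex roots $\beta_i$ do not depend on $\beta$.

Write $\ln^-x=\max\{0,-\ln x\}$. Direct integration gives $\mathbb E\ln^-|\beta-\beta_i|\le1$.

For a fixed unit vector $a$, we have $\Pr[\sqrt k|q^\top a|\le x]\le Cx$. Hence $\mathbb E\ln^-(\sqrt k|q^\top a|)\le C$.

Finally, $\|D_tp\|\ge|a_t^\top p|/2$, where $a_t$ is a top right singular vector of $D_t$. Applying the previous bound first to $q$ and then to $p$ gives $\mathbb E\ln^-(k|q^\top D_tp|)\le C$.

Now apply Markov's inequality to the sum of these $2T-1$ logarithms. With conditional probability at least $15/16$,
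$$\|w_T'\|\ge\sigma\,c^T\,k^{-1/2}(\lambda/k)^{T-1}.$$
Let $W$ be half of the right side. For large $n$, we have $W\le1$, and the $O(\sigma^2)$ linearization error is less than $W$. By (B.2) and Steps 1–3,
$$\Pr\Big[\max_{t<H}\|w_t\|<W\Big]\le\tfrac18+\tfrac1{16}+O(\sigma)\le\tfrac14 .$$
This proves (B.3) and the theorem. ∎

## C Proof of the Upper Bounds (Theorem 4)

Both policies maintain a model state and act on it:
$$\zeta_1=\psi(x_1),\qquad u_t=\kappa(\zeta_t),\qquad\zeta_{t+1}=F(\zeta_t)+\delta_t.$$
The perturbation $\delta_t$ is caused by imperfect memory. Let $\|\cdot\|_\circ$ denote the Euclidean norm in part (a) and the root-mean-square norm in part (b). By Minkowski's inequality, the gain bounds hold in either norm.

**Lemma C.1.** *Suppose $V\ge2\varepsilon$ and $\|\delta_j\|_\circ\le V$ for all $j<t$. Then $\|u_t-u_t^\star\|_\circ\le2L_\kappa\hat GV$. If $t<H$, then also*
$$\|x_{t+1}-x_{t+1}^\star\|_\circ\le2\Gamma V,\qquad\|\psi(x_{t+1})-F(\zeta_t)\|_\circ\le2\Gamma V.$$

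*Proof.* The sequence $\zeta_j^\star=\psi(x_j^\star)$ starts at $\zeta_1$ and follows $F$ with perturbations of norm at most $\varepsilon$. The model's gain bound gives
$$\|\zeta_j-\zeta_j^\star\|_\circ\le\hat G(V+\varepsilon)\qquad(j\le t).$$
Taking the last perturbation to be zero gives the same bound for $\|F(\zeta_t)-\zeta_{t+1}^\star\|_\circ$.

Necessarily $\hat G\ge1$, so for $j\le t$,
$$\|u_j-u_j^\star\|_\circ\le L_\kappa\hat G(V+\varepsilon)+L_\kappa\varepsilon\le2L_\kappa\hat GV .$$
The plant's gain bound then gives $\|x_{t+1}-x^\star_{t+1}\|_\circ\le2GL_\kappa\hat GV\le2\Gamma V$. Since $\psi$ is 1-Lipschitz,
$$\|\psi(x_{t+1})-F(\zeta_t)\|_\circ\le2GL_\kappa\hat GV+2\hat GV=2\Gamma V.\qquad∎$$

Set $V_t=2\varepsilon g^t$. We show by induction that $\|\delta_t\|_\circ\le V_t$. Lemma C.1 with $V=V_{t-1}$ then yields (3.1). In the inductive step we may use
$$\|\psi(x_{t+1})-F(\zeta_t)\|_\circ\le(2\Gamma/g)V_t.\tag{C.1}$$

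**Part (a).** If $2^{b/k}<10$, then $g\ge2\Gamma$. Use no memory and set $\zeta_{t+1}=\psi(x_{t+1})$. Inequality (C.1) gives $\|\delta_t\|\le V_t$.

Otherwise, let $\mathcal N_t$ be a maximal $V_t$-separated subset of $\mathbb R^k$, and put $R_t=(2\Gamma/g+1)V_t$. By volume comparison, the number of net points within $2R_t$ of a given one, itself included, is at most
$$(1+4R_t/V_t)^k=(8\Gamma/g+5)^k\le\big(0.9\cdot2^{b/k}\big)^k<2^b .$$
Greedily color the net so that distinct points within distance $2R_t$ receive different colors. This uses fewer than $2^b$ colors, which leaves one symbol to mark the start of an episode.

At time $t$, the policy lets $\zeta_{t+1}$ be a net point nearest to $F(\zeta_t)$ and stores only its color. Maximality of the net gives $\|\delta_t\|\le V_t$.

At time $t+1$, it looks for a net point of the stored color within $R_t$ of $\psi(x_{t+1})$. By (C.1), $\zeta_{t+1}$ is such a point, and by the coloring it is the only one. So the policy recovers $\zeta_{t+1}$ exactly. On inputs where no such point exists, let it use $\psi(x_{t+1})$.

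When $g=1$, one net and one coloring serve at all times, so the policy is time-invariant.

**Part (b).** Let the seed contain independent, uniformly random rank-$r$ orthogonal projections $P_t$, together with orthonormal bases of their ranges. The policy stores the $r$ coordinates of $P_tF(\zeta_t)$, and at the next step sets
$$\zeta_{t+1}=P_tF(\zeta_t)+(I-P_t)\psi(x_{t+1}).$$
Then $\delta_t=(I-P_t)\big(\psi(x_{t+1})-F(\zeta_t)\big)$. The vector in parentheses is independent of $P_t$, and $\mathbb E[I-P_t]=(1-r/k)I$. By (C.1),
$$\|\delta_t\|_\circ\le\sqrt{1-r/k}\,(2\Gamma/g)V_t\le V_t .$$
The policy is built from $\psi,F,\kappa$ and linear maps, so it is smooth whenever they are. ∎
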